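\documentclass[12pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{bm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\bm{\mathcal{V}}}
\newcommand{\Z}{\bm{\mathcal{Z}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\skw}{\operatorname{skw}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Mesh-Uniform Two-Grid Preconditioning]{A Mesh-Uniform Two-Grid Preconditioner
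for Cell-Centered Nearly Incompressible Elasticity on Cartesian Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multipoint stress control volume method reduces linear elasticity to a positive
definite system for cell-centered displacements. Under a stability assumption, Fu and
Zhong proved that a kernel-aware two-grid preconditioner for this system is robust in
the Lam\'e ratio \(\lambda/\mu\) on each fixed pair of grids. We work in the setting
of their theorem: uniform grids on \((0,1)^d\), \(d=2,3\), constant coefficients, and a
clamped boundary. We prove the stability assumption, and we show that for fixed
\(H/h\ge2\) the condition number of their method has the exact order
\(1+\min\{\lambda/\mu,h^{-2(d-1)}\}\). We then keep their vertex-patch smoother and
replace the coarse spaces by a smooth and a sign-alternating spline space, of total
dimension \(O(H^{-d})\). When \(H/h\) is a power of two, the new condition number has
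the exact order \((H/h)^2\min\{(H/h)^2,1+\lambda/\mu\}\). For fixed \(H/h\) it is
thus bounded independently of both the mesh size and the Lam\'e ratio. With this
smoother, no coarse spaces of dimension \(O(H^{-d})\) give a smaller order. The
construction also yields a multilevel preconditioner of linear cost whose condition
number is bounded in terms of \(d\) alone.
\end{abstract}

\maketitle

\section{Introduction}

A solver for nearly incompressible elasticity has to cope with two limits. The mesh
size \(h\) tends to zero, and the Lam\'e ratio \(\lambda/\mu\) tends to infinity. A
preconditioner can be robust in each limit separately and still deteriorate when they
are taken together. Large computations therefore call for estimates that are uniform
in both parameters.

We study this question for a multipoint stress discretization. Methods of this kind
\cite{ambartsumyan2020,yaziciyotov} start from a mixed formulation with weak stress
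symmetry and remove the stress by small solves around the mesh vertices. In the
control volume method of Fu and Zhao \cite{fuzhao2025} the rotation can be removed in
the same way. What remains is a symmetric positive definite matrix \(A_h\) acting on
cell-centered displacements.

The usual principle for such nearly singular systems is that the correction spaces
should decompose the kernel of the dominant term \cite{leewuxuzikatanov2007,schoberl1999}.
On a fixed discretization, conditions of this type characterize parameter robustness
\cite{bhattacharjee2026}. Fu and Zhong \cite{fuzhong2026} applied the principle to
\(A_h\). They combined vertex-patch sweeps with a multilinear coarse space and a
coarse space of discrete curls. Their main result \cite[Theorem~4.12]{fuzhong2026} is
\[
  \kappa(B_{\rm TL}A_h)\le C_{\rm TL}(h,H)\qquad\text{for all }\lambda/\mu\ge0 .
\]
The dependence of the constant on the grids is not determined there. The theorem also
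assumes a discrete shear stability estimate, which in three dimensions is supported by
computation. In later work, Wei and Zhao \cite{weizhao2026} use a vertex-patch
two-grid solver inside block preconditioners for a related Biot discretization with
stabilized cellwise rotations. Lee and Park \cite{leepark2026} prove mesh-uniform
multigrid estimates for the stress problem of conforming mixed elements on simplices.
We know of no earlier bound for \(A_h\) that is uniform in both \(h\) and
\(\lambda/\mu\).

The difficulty lies in the volumetric term. Its discrete divergence is that of the
\(Q_1\)--\(P_0\) element on the dual grid, a pair known not to be uniformly inf--sup
stable \cite{johnsonpitkaranta1982,pitkaranta1982}. The symbol of this divergence
vanishes at the checkerboard frequency in two dimensions, and along three lines of
frequencies in three dimensions. Displacements that oscillate near these frequencies
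are almost volume preserving, even when they are orthogonal to the kernel.

We capture these modes with a coarse space of discrete splines multiplied by the
checkerboard sign, and we pair it with a smooth spline space. The smoother and the
symmetric composition are those of \cite{fuzhong2026}. So is the setting: uniform
grids on the unit square or cube, constant Lam\'e coefficients, and a clamped boundary.
For \(H/h\) a power of two, Theorem~\ref{thm:main} gives
\begin{equation}
  \kappa(B_{\rm TL}A_h)\le C\Bigl(\frac Hh\Bigr)^2
  \min\Bigl\{\Bigl(\frac Hh\Bigr)^2,\;1+\frac\lambda\mu\Bigr\},
  \label{eq:intro}
\end{equation}
with \(C\) independent of \(h\), \(H\), \(\lambda\), and \(\mu\). No stability
hypothesis is needed, because we prove the one made in \cite{fuzhong2026}. The total
coarse dimension is at most \(4H^{-2}\) in two dimensions and \(15H^{-3}\) in three,
compared with about \(3H^{-2}\) and \(5H^{-3}\) in \cite{fuzhong2026}.

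The proof does not use an inf--sup constant for the divergence. It rests on a
tensor-product frame that respects the clamped boundary and reduces the energy to
blocks of size at most \(d\). The same frame gives a uniform multilevel preconditioner
of linear cost. Several ingredients have earlier sources. Multigrid for schemes
whose symbols vanish at high frequencies was studied by Brandt and Ta'asan
\cite{brandttaasan1985}, and sign-modulated coarse grids are the basis of Hackbusch's
frequency decomposition method \cite{hackbusch1989}. Linking multiscale bases by
differentiation, so that the divergence becomes diagonal, is due to Lemari\'e-Rieusset
\cite{lemarie1992}; see \cite{deriazperrier,stevenson2016,urban2001} for developments.
We also use the standard passage from Jackson and Bernstein estimates to norm
equivalences \cite{dahmen1997}, and its tensorization \cite{griebeloswald1995}. The
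additional task here is to treat a difference and an average at the same time, on a
finite grid.

Two further results show what the coarse spaces achieve. With the given smoother, the
order in \eqref{eq:intro} cannot be improved by any coarse spaces of dimension
\(O(H^{-d})\) (Theorem~\ref{thm:optimal}). For the coarse spaces of
\cite{fuzhong2026} and fixed \(H/h\ge2\), the condition number has the exact order
\(1+\min\{\lambda/\mu,h^{-2(d-1)}\}\) (Theorem~\ref{thm:old}). The best constant
\(C_{\rm TL}(h,H)\) thus grows like \(h^{-2}\) in two dimensions and like \(h^{-4}\) in
three, and a change of coarse spaces is needed to obtain \eqref{eq:intro}.

Section~\ref{sec:model} recalls the discretization, and
Section~\ref{sec:preconditioner} defines the preconditioner. The upper bounds are
proved in Section~\ref{sec:analysis}. Section~\ref{sec:sharp} contains the optimality
result and the comparison with \cite{fuzhong2026}.

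\section{Model problem and cell-centered discretization}
\label{sec:model}

We restate the scheme of \cite{fuzhao2025,fuzhong2026} in terms of a discrete gradient.

\subsection{Weakly symmetric mixed scheme}

Let \(\Omega=(0,1)^d\), \(d\in\{2,3\}\). Let \(\mu>0\) and \(\lambda\ge0\) be constant,
and put \(t=\lambda/\mu\). The stress, displacement, and rotation satisfy
\[
  \Acal\ul\sigma=\nabla\bm u-\ul\gamma,\qquad
  -\operatorname{div}\ul\sigma=\bm f,\qquad \skw\ul\sigma=0,\qquad
  \bm u|_{\partial\Omega}=\bm0,
\]
where
\(\Acal\ul\tau=\frac1{2\mu}\bigl(\ul\tau-\frac{\lambda}{d\lambda+2\mu}\tr(\ul\tau)\ul I\bigr)\).

Divide \(\Omega\) into \(n^d\) equal cells of width \(h=1/n\), \(n\ge2\), and divide
each cell into \(2^d\) equal subcells. The subcells touching a grid vertex \(a\) make
up the interaction region \(\D_a\). A subcell face contained in a cell face is called
a \emph{subface}. Each subcell has exactly one subface normal to each coordinate
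vector \(\bm e_j\).

The space \(\bm U_h\) consists of cellwise constant vector fields, and
\(\ul\Gamma_h\) of skew matrix fields that are constant on each \(\D_a\). The space
\(\ul\Sigma_h\) consists of subcellwise constant matrix fields whose tractions are
continuous across interior subfaces. It is the direct sum of its restrictions
\(\ul\Sigma_{h,a}\) to the regions \(\D_a\). Note that
\(\ul\Gamma_h\subset\ul\Sigma_h\).

For a subface \(e\) normal to \(\bm e_j\), let \(\jump{\bm v}_e\) be the value of
\(\bm v\in\bm U_h\) on the positive side minus the value on the negative side, with
\(\bm v=\bm 0\) outside \(\Omega\). Set
\[
  \norm{\bm v}_{1,h}^2=h^{-1}\sum_e|e|\,|\jump{\bm v}_e|^2 .
\]
Define \(\nabla_h\bm v\in\ul\Sigma_h\) column by column. On a subcell with subface
\(e\) normal to \(\bm e_j\), its \(j\)th column is \(\jump{\bm v}_e/h\) if \(e\) is
interior and \(2\jump{\bm v}_e/h\) if \(e\subset\partial\Omega\). The
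stress--displacement form of \cite{fuzhong2026} is then
\(b_h(\ul\tau,\bm v)=-(\ul\tau,\nabla_h\bm v)_\Omega\). The scheme seeks
\((\ul\sigma_h,\bm u_h,\ul\gamma_h)\in\ul\Sigma_h\times\bm U_h\times\ul\Gamma_h\) with
\[
  (\Acal\ul\sigma_h,\ul\tau)_\Omega=(\nabla_h\bm u_h-\ul\gamma_h,\ul\tau)_\Omega,\qquad
  (\ul\sigma_h,\nabla_h\bm v)_\Omega=(\bm f,\bm v)_\Omega,\qquad
  (\ul\sigma_h,\ul\eta)_\Omega=0
\]
for all \((\ul\tau,\bm v,\ul\eta)\) in the same space.

\subsection{Local elimination of stress and rotation}

Since \(\ul\Gamma_h\subset\ul\Sigma_h\), the symmetry constraint has full rank on every
\(\D_a\). Stress and rotation can therefore be eliminated vertex by vertex. Let
\(\widehat{\ul\Sigma}_a\) be the orthogonal complement of the constant skew matrices in
\(\ul\Sigma_{h,a}\). By \cite[Lemma~4.2]{fuzhong2026}, the reduced matrix satisfies
\begin{equation}
  \bm v^\trans A_h\bm v=\sum_a a_{\lambda,a}(\bm v),\qquad
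  a_{\lambda,a}(\bm v)=\sup_{0\ne\ul\tau\in\widehat{\ul\Sigma}_a}
  \frac{(\ul\tau,\nabla_h\bm v)_{\D_a}^2}{(\Acal\ul\tau,\ul\tau)_{\D_a}} .
  \label{eq:reduced}
\end{equation}
Let \(F_a\) be the mean of \(\nabla_h\bm v\) over \(\D_a\). Separating the constant
spherical stress in \eqref{eq:reduced} gives \cite[Lemma~4.3]{fuzhong2026}
\begin{equation}
  a_{0,a}(\bm v)\le a_{\lambda,a}(\bm v)-\lambda|\D_a|(\tr F_a)^2\le C\,a_{0,a}(\bm v),
  \label{eq:spherical}
\end{equation}
with \(C\) depending only on \(d\). These two local facts do not use the inf--sup
assumption of \cite{fuzhong2026}.

\section{A mesh-uniform two-grid preconditioner}
\label{sec:preconditioner}

We first locate the frequencies at which the volumetric operator degenerates. They
determine the coarse spaces, which are then combined with the patch sweeps.

\subsection{Discrete volumetric operator and its symbol}

We identify a finitely supported sequence \((x_k)\) with the Laurent polynomial
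\(x(z)=\sum_kx_kz^k\), and likewise in several variables. Without a subscript,
\((\cdot,\cdot)\) and \(\norm\cdot\) denote the Euclidean product and norm of
coefficients, and \({}^*\) denotes the corresponding adjoint. Let \(\PP_k\) be the
real polynomials of degree less than \(k\). Cells are numbered by
\(\{0,\dots,n-1\}^d\) and vertices by \(\{0,\dots,n\}^d\). Thus
\(\bm U_h=(\PP_n^{\otimes d})^d\), and the extension by zero is built in. Define
\[
  Gx=(1-z)x,\qquad Mx=(1+z)x,\qquad (Jx)(z)=x(-z).
\]
Then \(J\) is an isometry, \(JG=MJ\), \(G^*=-z^{-1}G\), and \(M^*=z^{-1}M\). A subscript
\(j\) means that the operator acts in the variable \(z_j\). Put
\[
  \Delta_j=G_j\prod_{k\ne j}M_k,\qquad D\bm v=\sum_j\Delta_jv_j,\qquad
  |\bm v|_1^2=\sum_{i,j}\norm{G_jv_i}^2 .
\]
The definitions give
\begin{equation}
  \norm{\bm v}_{1,h}^2=h^{d-2}|\bm v|_1^2,\qquad
  |\D_a|\,(F_a)_{ij}=(h/2)^{d-1}(\Delta_jv_i)_a .
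  \label{eq:lattice}
\end{equation}
Hence \(D\) is the volumetric operator, up to a diagonal scaling. For \(i\ne j\), let
\[
  K_{ij}\psi=(M_iG_j\psi)\bm e_i-(G_iM_j\psi)\bm e_j .
\]
We apply \(K_{ij}\) only to polynomials of degree at most \(n-2\) in \(z_i,z_j\) and at
most \(n-1\) in the remaining variable. Then \(K_{ij}\psi\in\bm U_h\) and
\(DK_{ij}\psi=0\).

The multipliers \(\Delta_1,\dots,\Delta_d\) vanish together at \(z=(1,\dots,1)\), as
they must for a consistent divergence. They also vanish together wherever two of the
variables equal \(-1\). We use one coarse space for each of these two sets.

\subsection{Smooth and alternating coarse spaces}

Let \(X=\PP_{n-1}\). For \(\ell\ge0\), define
\[
  g_\ell=2^{-\ell}(1+z+\dots+z^{2^\ell-1}),\qquad
  P_\ell y=2^{\ell/2}g_\ell^4\,y(z^{2^\ell}),\qquad X_\ell=P_\ell\PP_{n_\ell},
\]
where \(n_\ell=\max\{0,\lfloor2^{-\ell}(n+2)\rfloor-3\}\). Comparing degrees shows that
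\(X_\ell\) consists of all the discrete cubic splines \(P_\ell y\) that lie in \(X\).
Since \(P_{\ell+1}=P_\ell P_1\), we have \(X=X_0\supset X_1\supset\cdots\). Let
\(\ell_*\) be the largest integer with \(3\cdot2^{\ell_*}\le n+2\), so that
\(X_\ell=\{0\}\) for \(\ell>\ell_*\). Set
\(\beta=2^{\ell_*/2}g_{\ell_*}^3\in\PP_n\) and
\[
  Y_0=Y_0'=\PP_n,\qquad Y_\ell=MX_\ell,\quad Y_\ell'=GX_\ell+\R\beta\quad(\ell\ge1).
\]
For \(1\le\ell\le\ell_*\), the spaces \(Y_\ell\) and \(Y_\ell'\) have the local bases
\(\{z^{2^\ell k}Mg_\ell^4\}_{0\le k<n_\ell}\) and
\(\{z^{2^\ell k}g_\ell^3\}_{0\le k\le n_\ell}\).

For \(\bm\ell=(\ell_1,\dots,\ell_d)\), define subspaces of \(\bm U_h\) by
\begin{align*}
  \V^+_{\bm\ell}&=\Bigl\{\bm v:\ v_i\in Y_{\ell_i}\otimes\bigotimes_{j\ne i}Y'_{\ell_j}
      \text{ for all }i\Bigr\},\\
  \V^-_{\bm\ell}&=\Bigl\{\bm v:\ v_i\in JY'_{\ell_i}\otimes\bigotimes_{j\ne i}JY_{\ell_j}
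      \text{ for all }i\Bigr\}.
\end{align*}
Here the factor with level \(\ell_j\) acts in the variable \(z_j\). Let
\(m=H/h=2^L\) with \(L\ge1\). The coarse spaces are
\begin{equation}
  \V_H^+=\V^+_{(L,\dots,L)},\qquad \V_H^-=\sum_{\bm\ell\in\mathcal L}\V^-_{\bm\ell}.
  \label{eq:coarse}
\end{equation}
For \(d=2\) we take \(\mathcal L=\{(L,L)\}\). For \(d=3\), the set \(\mathcal L\)
consists of all permutations of \((L+r,L+r,L-r)\), \(0\le r\le L\). The terms with
\(r>0\) follow the three lines on which the symbol vanishes.

If \(2^\ell\le n\), both \(Y_\ell\) and \(Y'_\ell\) have dimension at most
\(2^{-\ell}n\). Otherwise \(Y_\ell=\{0\}\). For \(d=3\), each component of a term with
parameter \(r\) has a factor \(JY_{L+r}\), so that term has dimension at most
\(3\cdot2^{-r}H^{-3}\). Consequently, for \(m\le n\),
\begin{equation}
  \dim\V_H^++\dim\V_H^-\le
  \begin{cases}4H^{-2},&d=2,\\ 15H^{-3},&d=3.\end{cases}
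  \label{eq:dimension}
\end{equation}

\subsection{Vertex-patch relaxation and symmetric composition}
\label{sec:smoother}

For each vertex \(a\), let \(\omega_a\) be a box of cells that contains all cells
incident to \(a\) and has at most \(p_0\) cells per side. Let \(\V_a\) be the
displacements supported in \(\omega_a\). The vertices are divided into color classes
\(\mathcal I_1,\dots,\mathcal I_{N_c}\). Let \(C_{\rm col}\) bound the number of patches
of one color that contain a cell incident to any given vertex. Fix a damping factor
\(0<\omega_s<2/C_{\rm col}\). This covers the patches and colorings used in
\cite{fuzhong2026}.

Write \(\mathcal P_{\V}\) for the \(A_h\)-orthogonal projection onto a subspace \(\V\),
and \({}^\dagger\) for the \(A_h\)-adjoint. For any two coarse spaces \(\V',\V''\),
define \(B_{\rm TL}=B_{\rm TL}(\V',\V'')\) by
\begin{equation}
\begin{gathered}
  \mathcal H_j=\sum_{a\in\mathcal I_j}\mathcal P_{\V_a},\qquad
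  E_S=(I-\omega_s\mathcal H_{N_c})\cdots(I-\omega_s\mathcal H_1),\\
  I-B_{\rm TL}A_h=E_S^\dagger(I-\mathcal P_{\V'}-\mathcal P_{\V''})E_S .
\end{gathered}
  \label{eq:twogrid}
\end{equation}
This is \cite[Algorithm~3.1]{fuzhong2026} with the coarse spaces left as parameters.
Our method is \(B_{\rm TL}(\V_H^+,\V_H^-)\). For \(d=3\) the sum in \eqref{eq:coarse}
need not be direct. The Galerkin system built from the spline generators is then
semidefinite but consistent, and all its solutions give the same correction.

\section{Analysis of the preconditioner}
\label{sec:analysis}

Constants in \(\lesssim\) and \(\simeq\) depend only on \(d\) and, where the smoother is
involved, on \(p_0,N_c,C_{\rm col},\omega_s\). We first identify the reduced energy.
We then block-diagonalize it, distribute the blocks over the coarse and patch spaces,
and pass to the composition \eqref{eq:twogrid}.

\subsection{Discrete shear stability}

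The next lemma proves \cite[Assumption~4.1]{fuzhong2026}, whose rank condition was
checked in Section~\ref{sec:model}. It adapts the classical proof of Korn's first
inequality.

\begin{lemma}[Discrete Korn inequality]
\label{lem:korn}
For all \(\bm v\in\bm U_h\) and \(\ul\eta\in\ul\Gamma_h\),
\begin{gather}
  \mu\norm{\bm v}_{1,h}^2\le\sum_aa_{0,a}(\bm v)\le4\mu\norm{\bm v}_{1,h}^2,
  \label{eq:korn}\\
  \sup_{0\ne\ul\tau\in\ul\Sigma_h}
  \frac{b_h(\ul\tau,\bm v)+(\ul\tau,\ul\eta)_\Omega}{\norm{\ul\tau}_\Omega}
  \ge\frac1{\sqrt{11}}\bigl(\norm{\bm v}_{1,h}^2+\norm{\ul\eta}_\Omega^2\bigr)^{1/2}.
  \label{eq:infsup}
\end{gather}
\end{lemma}

\begin{proof}
Rescale so that \(h=1\), and fix a vertex \(a\). Call the direction \(j\) normal if
\(a_j\in\{0,n\}\), and tangential otherwise. Let \(r\) be the number of normal
directions, \(\theta=|\D_a|=2^{-r}\), and \(F=F_a\). Put
\[
  N_j=\norm{(\nabla_h\bm v)\bm e_j}_{\D_a}^2,\qquad
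  \mathcal N=\sum_{j\text{ normal}}|F\bm e_j|^2,\qquad
  \mathcal T=\sum_{j\text{ tang.}}|F\bm e_j|^2 .
\]
The subfaces through \(a\) contribute
\(\mathcal J_a=\frac12\sum_{\text{normal}}N_j+\sum_{\text{tang.}}N_j\) to
\(\norm{\bm v}_{1,h}^2\). Since \(\nabla_h\bm v\in\ul\Sigma_h\), formula
\eqref{eq:reduced} gives
\begin{equation}
  \mu^{-1}a_{0,a}(\bm v)=2\min_{\ul\eta\in\ul\Gamma_h}\norm{\nabla_h\bm v-\ul\eta}_{\D_a}^2
  =2\sum_jN_j-\theta\bigl(|F|^2-F:F^\trans\bigr).
  \label{eq:a0}
\end{equation}
The upper bound in \eqref{eq:korn} follows from \(\sum_jN_j\le2\mathcal J_a\).

For every \(j\) we have \(N_j\ge\theta|F\bm e_j|^2\). If \(j\) is normal, the \(j\)th
column of \(\nabla_h\bm v\) on \(\D_a\) is \(2\epsilon_j\bm v\), with a fixed sign
\(\epsilon_j\). If \(k\) is tangential, the mean of
\(2\bm v\operatorname{sign}(x_k-a_k)\) over \(\D_a\) is \(F\bm e_k\). These sign functions
and the constant function are mutually orthogonal on \(\D_a\). Bessel's inequality
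therefore gives \(N_j\ge\theta(|F\bm e_j|^2+\mathcal T)\) for normal \(j\). Hence
\[
  \mu^{-1}a_{0,a}(\bm v)-\mathcal J_a-\theta^2F:F^\trans
  \ge\theta\Bigl[\tfrac12\mathcal N+\tfrac{3r}2\mathcal T+(1-\theta)F:F^\trans\Bigr].
\]

The bracket is zero for \(r=0\). For \(r\ge1\), split
\(F:F^\trans=\sum_{i,j}F_{ij}F_{ji}\) according to the types of \(i\) and \(j\). The
normal--normal terms add up to \((2\sum_{j\text{ normal}}\epsilon_j\bar v_j)^2\ge0\),
where \(\bar{\bm v}\) is the mean of \(\bm v\) on \(\D_a\). The tangential--tangential
terms add up to at least \(-\sum_{i,j\text{ tang.}}F_{ij}^2\). For \(i\) tangential and
\(j\) normal,
\[
  2(1-\theta)|F_{ij}F_{ji}|\le\tfrac12F_{ij}^2+2(1-\theta)^2F_{ji}^2
  \le\tfrac12F_{ij}^2+\tfrac{3r}2F_{ji}^2 .
\]
Thus the bracket is nonnegative.

Since \(\Delta_j^*=-(z_1\cdots z_d)^{-1}\Delta_j\), we have
\(\Delta_j^*\Delta_i=\Delta_i^*\Delta_j\). By \eqref{eq:lattice},
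\[
  \sum_a|\D_a|^2F_a:F_a^\trans=4^{1-d}\sum_{i,j}(\Delta_jv_i,\Delta_iv_j)
  =4^{1-d}\norm{D\bm v}^2\ge0 .
\]
Summation over \(a\) proves the lower bound in \eqref{eq:korn}.

The supremum in \eqref{eq:infsup} equals \(S=\norm{\nabla_h\bm v-\ul\eta}_\Omega\). By
\eqref{eq:korn} and \eqref{eq:a0}, \(\norm{\bm v}_{1,h}^2\le2S^2\). It follows that
\(\norm{\nabla_h\bm v}_\Omega\le2S\) and \(\norm{\ul\eta}_\Omega\le3S\).
\end{proof}

The lower constant in \eqref{eq:korn} is consistent with the eigenvalues computed in
\cite[Table~2]{fuzhong2026}, which decrease from \(1.423\) to \(1.022\). Put
\(A=\mu^{-1}h^{2-d}A_h\); this scaling changes no projection. Combining
\eqref{eq:spherical}, \eqref{eq:lattice}, and \eqref{eq:korn} gives
\begin{equation}
  \norm{\bm v}_A^2\simeq\E(\bm v):=|\bm v|_1^2+t\norm{D\bm v}^2 .
  \label{eq:energy}
\end{equation}
We will also use the elementary bounds
\(\norm{D\bm v}\lesssim|\bm v|_1\lesssim\norm{\bm v}\).

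\subsection{Commuting frames in one dimension}

The boundary is handled by the following observation. Let \(y\) be supported in an
interval of integers. Forward or backward substitution shows that
\begin{equation}
  |y_k|\le C_{p,q}\norm{G^pM^qy}
  \quad\text{for the first seven and the last seven indices \(k\) of the interval.}
  \label{eq:ends}
\end{equation}
Let \(Q_\ell\) be the Euclidean orthogonal projection of \(X\) onto \(X_\ell\).

\begin{lemma}[Discrete spline estimates]
\label{lem:spline}
For all \(\ell\ge0\) we have \(\norm{P_\ell y}\simeq\norm y\), and
\begin{align}
  \norm{G^px}&\lesssim2^{-p\ell}\norm x &&(x\in X_\ell,\ 0\le p\le3),
  \label{eq:bernstein}\\
  \norm{x-Q_\ell x}^2&\lesssim\int_{-\pi}^\pi\min\{1,2^\ell|\theta|\}^8
     |x(e^{\ii\theta})|^2\,d\theta &&(x\in X).
  \label{eq:jackson}
\end{align}
Moreover, \(\norm\beta\le1\), \(\norm{G\beta}\lesssim n^{-1}\), and \(\beta(1)\simeq n^{1/2}\).
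\end{lemma}

\begin{proof}
Write \(\nu=2^\ell\), \(g=g_\ell\), and \(P=P_\ell\). The map
\(y\mapsto\sqrt\nu\,g\,y(z^\nu)\) is an isometry, and multiplication by \(g\) is a
contraction. Hence \(\norm{\sqrt\nu\,g^ky(z^\nu)}\le\norm y\) for \(k\ge1\). On
\(|\theta|\le\pi/\nu\) we have \(|g(e^{\ii\theta})|\ge2/\pi\), so Parseval's identity gives
\(\norm{Py}\ge(2/\pi)^4\norm y\). The identity \(Gg=\nu^{-1}(1-z^\nu)\) now yields
\eqref{eq:bernstein}. Since \(2^{\ell_*}\simeq n\) and \(g(1)=1\), the statements
about \(\beta\) follow in the same way.

Denote the integral in \eqref{eq:jackson} by \(\epsilon^2\). Regard \(P\) as an operator
on \(\ell^2(\mathbb Z)\), and set \(y=(2I-P^*P)P^*x\). Then \(x-Py=(I-PP^*)^2x\). For
\(|\vartheta|\le\pi\), let \(\theta_r=(\vartheta+2\pi r)/\nu\), \(0\le r<\nu\). On the
vector \((x(e^{\ii\theta_r}))_r\), the operator \(PP^*\) acts as the matrix
\(\bm b\bm b^*\), where \(b_r=g(e^{\ii\theta_r})^4\). The numbers
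\(\varrho_r=|g(e^{\ii\theta_r})|^2\) satisfy \(\sum_r\varrho_r=1\),
\(\varrho_0\ge4/\pi^2\), and \(1-\varrho_0\lesssim\vartheta^2\). Therefore
\[
  1\lesssim|\bm b|\le1,\qquad 1-|\bm b|^2\lesssim\vartheta^2,\qquad
  \sum_{r\ne0}|b_r|^2\le(1-\varrho_0)^4\lesssim\vartheta^8 .
\]
The contraction \((I-\bm b\bm b^*)^2\) is the identity on \(\bm b^\perp\) and multiplies
\(\bm b\) by \((1-|\bm b|^2)^2\). It thus maps the coordinate vector with \(r=0\) to a
vector of length \(O(\vartheta^4)\). For \(r\ne0\), the distance from \(\theta_r\) to
\(2\pi\mathbb Z\) is at least \(\pi/\nu\), so the weight in \eqref{eq:jackson} at that
frequency is one. Integration in \(\vartheta\) gives \(\norm{x-Py}\lesssim\epsilon\).

It remains to correct the support. Since \(P^*z^\nu=zP^*\), we have
\[
  \norm{G^4y}\le2\norm{(1-z^\nu)^4x}\lesssim\epsilon .
\]
With \(k_0=\lfloor(n-2)/\nu\rfloor\), the sequence \(y\) is supported in
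\([-6,k_0+3]\), and \(n_\ell-1\ge k_0-4\). By \eqref{eq:ends}, the at most thirteen
entries of \(y\) outside \([0,n_\ell-1]\) are \(O(\epsilon)\). Deleting them gives
\(y'\) with \(Py'\in X_\ell\) and \(\norm{x-Py'}\lesssim\epsilon\).
\end{proof}

Let \(\Lambda_0=\{(\pm,\ell,k):\ell\ge0,\ 0\le k<n_\ell\}\). Define functions
\(x_\alpha\in X\) and weights \((s_\alpha,c_\alpha)\) by
\begin{align*}
  x_\alpha&=(I-Q_{\ell+1})P_\ell z^k,&(s_\alpha,c_\alpha)&=(2^{-\ell},1)
     &&\text{for }\alpha=(+,\ell,k),\\
  x_\alpha&=J(I-Q_{\ell+1})P_\ell z^k,&(s_\alpha,c_\alpha)&=(1,2^{-\ell})
     &&\text{for }\alpha=(-,\ell,k).
\end{align*}
Put \(T_X\xi=\sum_\alpha\xi_\alpha x_\alpha\). We write \(s\xi\) and \(c\xi\) for
entrywise products with the weights.

\begin{lemma}[A frame for differences and averages]
\label{lem:frame}
There is a linear map \(R_X:X\to\R^{\Lambda_0}\) with \(T_XR_X=I\) such that, for
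\(p,q\in\{0,1,2\}\),
\[
  \norm{G^pM^qT_X\xi}\lesssim\norm{s^pc^q\xi},\qquad
  \norm{s^pc^qR_Xx}\lesssim\norm{G^pM^qx}.
\]
\end{lemma}

\begin{proof}
Let \(\xi_\ell=(\xi_{(+,\ell,k)})_k\) and \(w_\ell=(I-Q_{\ell+1})P_\ell\xi_\ell\in X_\ell\).
The \(w_\ell\) are mutually orthogonal, and \(\norm{w_\ell}\le\norm{\xi_\ell}\). For
\(p\in\{1,2\}\) and \(\ell\le k\), estimate \eqref{eq:bernstein} gives
\[
  |(G^pw_\ell,G^pw_k)|\le\norm{G^{p-1}w_\ell}\,\norm{G^{p+1}w_k}
  \lesssim2^{\ell-k}\,\bigl(2^{-p\ell}\norm{\xi_\ell}\bigr)\bigl(2^{-pk}\norm{\xi_k}\bigr).
\]
Hence \(\norm{G^p\sum_\ell w_\ell}^2\lesssim\sum_\ell4^{-p\ell}\norm{\xi_\ell}^2\) for
\(p=0,1,2\). Since \(\norm M\le2\), this is the first estimate for the indices of sign
\(+\). Conjugation by \(J\) gives it for the indices of sign \(-\).

To construct \(R_X\), use the identity
\[
  \tfrac14(1+z)^2(2-z)+\tfrac14(1-z)^2(2+z)=1 .
\]
Let \(x^\pm\in X\) be obtained from \(\frac14(1\pm z)^2(2\mp z)x\) by deleting the terms
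of degree greater than \(n-2\). Then \(x=x^++x^-\). The deleted terms depend only on
the last three coefficients of \(x\). By \eqref{eq:ends}, for \(p,q\le2\),
\begin{equation}
  \norm{G^px^+}+\norm{G^qJx^-}=\norm{G^px^+}+\norm{M^qx^-}\lesssim\norm{G^pM^qx}.
  \label{eq:twochannel}
\end{equation}
For \(u\in X\), write \((Q_\ell-Q_{\ell+1})u=P_\ell\xi_\ell(u)\). Then
\(u=\sum_\ell(I-Q_{\ell+1})P_\ell\xi_\ell(u)\), and
\[
  \sum_\ell4^{-p\ell}\norm{\xi_\ell(u)}^2\lesssim\norm{G^pu}^2\qquad(p=0,1,2).
\]
For \(p=0\) this follows from orthogonality. For \(p=1,2\) it follows from
\(\norm{\xi_\ell(u)}\lesssim\norm{u-Q_{\ell+1}u}\), estimate \eqref{eq:jackson}, and
\[
  \sum_{\ell\ge0}4^{-p\ell}\min\{1,2^{\ell+1}|\theta|\}^8\lesssim|1-e^{\ii\theta}|^{2p}
  \qquad(|\theta|\le\pi).
\]
Let \(R_Xx\) have the entries \(\xi_\ell(x^+)\) at the indices of sign \(+\), and
\(\xi_\ell(Jx^-)\) at those of sign \(-\). Then \(T_XR_X=I\), and
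\eqref{eq:twochannel} gives the second estimate.
\end{proof}

The spaces \(GX\) and \(MX\) have codimension one in \(\PP_n\). We complete them with
two more indices. Let \(\Lambda=\Lambda_0\cup\{\oplus,\ominus\}\), and set
\[
  (s_\oplus,c_\oplus)=(2^{-\ell_*-1},1),\qquad (s_\ominus,c_\ominus)=(1,2^{-\ell_*-1}).
\]
Define three families by
\begin{gather*}
  \phi_\alpha=\frac{Mx_\alpha}{c_\alpha},\qquad
  \chi_\alpha=\frac{Gx_\alpha}{s_\alpha},\qquad
  \pi_\alpha=\frac{GMx_\alpha}{s_\alpha c_\alpha}\qquad(\alpha\in\Lambda_0),\\
  \phi_\ominus=J\beta,\qquad\chi_\oplus=\beta,\qquad
  \pi_\ominus=GJ\beta,\qquad\pi_\oplus=M\beta .
\end{gather*}
There is no \(\phi_\oplus\) and no \(\chi_\ominus\). Whenever the left side is defined,
\begin{equation}
  G\phi_\alpha=s_\alpha\pi_\alpha,\qquad M\chi_\alpha=c_\alpha\pi_\alpha .
  \label{eq:commuteT}
\end{equation}
Let \(T_\phi,T_\chi,T_\pi\) map coefficients to linear combinations of these families.
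They take values in \(\PP_n\), \(\PP_n\), and \(\PP_{n+1}\), respectively. A coefficient
at a missing index is read as zero.

\begin{lemma}[Commuting coefficient maps]
\label{lem:commuting}
The maps \(T_\phi,T_\chi,T_\pi\) have linear right inverses \(R_\phi,R_\chi,R_\pi\) such
that all six maps have norm \(\lesssim1\) and
\begin{equation}
  R_\pi G=sR_\phi,\qquad R_\pi M=cR_\chi\qquad\text{on }\PP_n .
  \label{eq:commuteR}
\end{equation}
Moreover, for \(\bullet\in\{\phi,\chi\}\),
\begin{equation}
  \norm{GT_\bullet\xi}\lesssim\norm{s\xi},\qquad\norm{sR_\bullet u}\lesssim\norm{Gu}.
  \label{eq:h1frames}
\end{equation}
\end{lemma}

\begin{proof}
The bounds for the maps \(T\) follow from Lemma~\ref{lem:frame}, together with
\(\norm\beta\le1\) and \(\norm{G\beta}\lesssim s_\oplus\).

Evaluation at \(z=\pm1\) and polynomial division show that \(u\in\PP_n\) and
\(w\in\PP_{n+1}\) have unique representations
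\[
  u=Mx'+\eta'J\beta,\qquad u=Gx''+\eta''\beta,\qquad
  w=GMx+\eta_\oplus M\beta+\eta_\ominus GJ\beta
\]
with \(x,x',x''\in X\). The scalars are
\[
  \eta'=\frac{u(-1)}{\beta(1)},\quad\eta''=\frac{u(1)}{\beta(1)},\quad
  \eta_\oplus=\frac{w(1)}{2\beta(1)},\quad\eta_\ominus=\frac{w(-1)}{2\beta(1)} .
\]
Define
\[
  R_\phi u=(cR_Xx',\eta'),\qquad R_\chi u=(sR_Xx'',\eta''),\qquad
  R_\pi w=(scR_Xx,\eta_\oplus,\eta_\ominus).
\]
These are right inverses, and uniqueness of the representations gives
\eqref{eq:commuteR}. Since \(\beta(1)\simeq n^{1/2}\), the scalars are
\(\lesssim\norm u\) or \(\lesssim\norm w\). The same bounds then hold for
\(\norm{Mx'}\), \(\norm{Gx''}\), and \(\norm{GMx}\). Lemma~\ref{lem:frame} shows that
the three maps are bounded.

Next, \(\norm{sR_\phi u}=\norm{R_\pi Gu}\lesssim\norm{Gu}\). Finally, the inequality
\(\norm u\le n\norm{Gu}\) gives \(s_\oplus|\eta''|\lesssim\norm{Gu}\). Therefore
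\[
  \norm{s^2R_Xx''}\lesssim\norm{G^2x''}\le\norm{Gu}+|\eta''|\norm{G\beta}\lesssim\norm{Gu}.
  \qedhere
\]
\end{proof}

\subsection{Block structure of the reduced energy}

From now on \(\alpha=(\alpha_1,\dots,\alpha_d)\in\Lambda^d\). Let
\[
  I(\alpha)=\{i:\ \alpha_i\ne\oplus,\text{ and }\alpha_j\ne\ominus\text{ for all }j\ne i\},
  \qquad\sigma_\alpha=\max_js_{\alpha_j}.
\]
For \(i\in I(\alpha)\), set
\[
  \bm\Phi_{\alpha,i}=\phi_{\alpha_i}(z_i)\prod_{j\ne i}\chi_{\alpha_j}(z_j)\,\bm e_i,\qquad
  \delta_{\alpha,i}=s_{\alpha_i}\prod_{j\ne i}c_{\alpha_j}.
\]
For a family \(\xi\) of blocks \(\xi_\alpha\in\R^{I(\alpha)}\), let
\(T\xi=\sum_{\alpha,i}\xi_{\alpha,i}\bm\Phi_{\alpha,i}\). Write
\(\sigma\xi=(\sigma_\alpha\xi_\alpha)_\alpha\) and
\(\delta\cdot\xi=(\delta_\alpha\cdot\xi_\alpha)_\alpha\). Define \(R\bm v\) by applying
to \(v_i\) the map \(R_\phi\) in direction \(i\) and \(R_\chi\) in the other directions.
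Then \(TR=I\) on \(\bm U_h\).

\begin{theorem}[Uniform block diagonalization]
\label{thm:blocks}
For all \(\xi\) and all \(\bm v\in\bm U_h\),
\begin{gather}
  \norm{T\xi}\lesssim\norm\xi,\qquad|T\xi|_1\lesssim\norm{\sigma\xi},\qquad
  \norm{DT\xi}\lesssim\norm{\delta\cdot\xi},\label{eq:synthesis}\\
  \norm{\sigma R\bm v}\lesssim|\bm v|_1,\qquad
  \norm{\delta\cdot R\bm v}\lesssim\norm{D\bm v}.\label{eq:analysis}
\end{gather}
\end{theorem}

\begin{proof}
The norm of a tensor product of operators is the product of their norms. This gives
the first bound. Apply \eqref{eq:h1frames} in direction \(k\), and boundedness in the
other directions. We obtain
\[
  \norm{G_k(T\xi)_i}^2\lesssim\sum_\alpha s_{\alpha_k}^2\xi_{\alpha,i}^2,\qquad
  \sum_\alpha s_{\alpha_k}^2(R\bm v)_{\alpha,i}^2\lesssim\norm{G_kv_i}^2 .
\]
Summation over \(i\) and \(k\) gives the two bounds involving \(\sigma\). By
\eqref{eq:commuteT} and \eqref{eq:commuteR},
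\[
  DT\xi=T_\pi^{\otimes d}(\delta\cdot\xi),\qquad
  \delta\cdot R\bm v=R_\pi^{\otimes d}D\bm v,
\]
and the two remaining bounds follow.
\end{proof}

\subsection{Decompositions over the two coarse spaces and patches}

The coarse spaces contain the blocks on which the divergence is weak. Every other
block splits into discrete curls and a part controlled by its divergence.

\begin{lemma}[Splitting of a displacement]
\label{lem:splitting}
Let \(L\ge1\) and \(m=2^L\). Every \(\bm v\in\bm U_h\) can be written as
\[
  \bm v=\bm v^++\bm v^-+\bm r,\qquad \bm v^\pm\in\V_H^\pm,\qquad
  \bm r=\bm w+\sum_{i\ne j}K_{ij}\psi_{ij},
\]
where \(\E(\bm v^\pm)\lesssim\E(\bm v)\) and
\begin{equation}
  \norm{\bm r}\lesssim m|\bm v|_1,\qquad
  \norm{\bm w}\lesssim m^{d-1}\norm{D\bm v},\qquad
  \norm{\psi_{ij}}\lesssim m^2|\bm v|_1 .
  \label{eq:remainder}
\end{equation}
If \(d=2\), then also \(\norm{G_k^2\psi_{ij}}\lesssim m|\bm v|_1\) for \(k=1,2\). If
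\(L=\ell_*+2\), then \(\bm v^\pm=\bm0\).
\end{lemma}

\begin{proof}
Let \(\xi=R\bm v\), and consider the indices \(\alpha\) with \(I(\alpha)\ne\emptyset\).
For a given \(\alpha\), abbreviate \(s_j=s_{\alpha_j}\) and \(c_j=c_{\alpha_j}\). Choose a
direction \(i=i(\alpha)\) that maximizes \(s_i/c_i\). Since \(\max\{s_j,c_j\}=1\) for
every \(j\), we have \(s_i=\sigma_\alpha\) and \(c_i=\min_jc_j\).

On \(\Lambda\), the ratio \(s/c\) is strictly largest at \(\ominus\) and strictly
smallest at \(\oplus\). Suppose \(j\in I(\alpha)\setminus\{i\}\). Then
\(\alpha_i\ne\ominus\), so no entry of \(\alpha\) is \(\ominus\). Also
\(\alpha_j\ne\oplus\), so \(\alpha_i\ne\oplus\). This shows that \(i\in I(\alpha)\) in
all cases, and that \(\alpha_i,\alpha_j\in\Lambda_0\) for every
\(j\in I(\alpha)\setminus\{i\}\).

\emph{Coarse blocks.} Let \(\mathcal B^+\) be the set of indices with
\(\sigma_\alpha\le m^{-1}\). Let \(\mathcal B^-\) be the set of the other indices with
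\(\prod_{j\ne i}c_j\le m^{1-d}\), and let \(\mathcal B^0\) contain the rest. Let
\(\bm v^+,\bm v^-,\bm r\) be the images under \(T\) of the restrictions of \(\xi\) to
these three sets. Theorem~\ref{thm:blocks} gives \(\E(\bm v^\pm)\lesssim\E(\bm v)\) and
\(\norm{\bm r}\lesssim m|\bm v|_1\). All weights are at least \(2^{-\ell_*-1}\), so
\(\mathcal B^\pm\) are empty when \(L=\ell_*+2\).

For \(\ell\ge0\), the definitions show that
\begin{align*}
  s_j\le2^{-\ell}&\ \Longrightarrow\ \phi_{\alpha_j}\in Y_\ell,\quad\chi_{\alpha_j}\in Y'_\ell,\\
  c_j\le2^{-\ell}&\ \Longrightarrow\ \phi_{\alpha_j}\in JY'_\ell,\quad\chi_{\alpha_j}\in JY_\ell,
\end{align*}
whenever these functions exist. Hence \(\bm v^+\in\V_H^+\). Now let
\(\alpha\in\mathcal B^-\). If \(d=2\), then \(c_1,c_2\le2^{-L}\). If \(d=3\), write the
three numbers \(c_j\) as \(2^{-p_1},2^{-p_2},2^{-p_3}\) with \(p_1\ge p_2\ge p_3\ge0\).
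Then \(p_2+p_3\ge2L\). With \(r=\max\{L-p_3,0\}\), we get \(p_1,p_2\ge L+r\) and
\(p_3\ge L-r\). In both dimensions the block lies in some \(\V^-_{\bm\ell}\) with
\(\bm\ell\in\mathcal L\). Hence \(\bm v^-\in\V_H^-\).

\emph{Remaining blocks.} Let \(\alpha\in\mathcal B^0\). Either \(s_i=1\), or
\(m^{-1}<s_i<1\) and all \(c_j\) equal one. Since \(1\le d-1\le2\), in both cases
\begin{equation}
  \delta_{\alpha,i}\ge m^{1-d},\qquad s_i^2c_j\ge m^{-2}\quad(j\ne i).
  \label{eq:pivot}
\end{equation}
For \(j\in I(\alpha)\setminus\{i\}\), put
\[
  \Psi_{\alpha,j}=x_{\alpha_i}(z_i)\,x_{\alpha_j}(z_j)\prod_{k\ne i,j}\chi_{\alpha_k}(z_k).
\]
Then \(K_{ij}\Psi_{\alpha,j}=c_is_j\bm\Phi_{\alpha,i}-s_ic_j\bm\Phi_{\alpha,j}\). Since
\(\delta_{\alpha,j}/\delta_{\alpha,i}=c_is_j/(s_ic_j)\), it follows that
\[
  \sum_{j\in I(\alpha)}\xi_{\alpha,j}\bm\Phi_{\alpha,j}
  =\frac{\delta_\alpha\cdot\xi_\alpha}{\delta_{\alpha,i}}\,\bm\Phi_{\alpha,i}
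  -\sum_{j\in I(\alpha)\setminus\{i\}}\frac{\xi_{\alpha,j}}{s_ic_j}\,K_{ij}\Psi_{\alpha,j}.
\]
Sum this identity over \(\mathcal B^0\). The first terms on the right define \(\bm w\).
For each ordered pair \((i,j)\), the terms with \(i(\alpha)=i\) and \(j\in I(\alpha)\)
define \(\psi_{ij}\). By \eqref{eq:pivot} and Theorem~\ref{thm:blocks},
\[
  \norm{\bm w}\lesssim m^{d-1}\norm{\delta\cdot\xi}\lesssim m^{d-1}\norm{D\bm v}.
\]
Since \(T_X\) and \(T_\chi\) are bounded, \eqref{eq:pivot} also gives
\[
  \norm{\psi_{ij}}^2\lesssim\sum_\alpha\frac{\xi_{\alpha,j}^2}{s_i^2c_j^2}
  \le m^4\norm{\sigma\xi}^2\lesssim m^4|\bm v|_1^2,
\]
where the sum runs over the indices that occur in \(\psi_{ij}\). If \(d=2\), then
\(c_j\ge m^{-1}\). Lemma~\ref{lem:frame} with \(p=2\) and the inequality \(s_k\le s_i\) give
\[
  \norm{G_k^2\psi_{ij}}^2\lesssim\sum_\alpha\frac{s_k^4\,\xi_{\alpha,j}^2}{s_i^2c_j^2}
  \le m^2\norm{\sigma\xi}^2\lesssim m^2|\bm v|_1^2 .
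  \qedhere
\]
\end{proof}

The cost of distributing a field over the patches is measured by the norm
\[
  \norm{\bm v}_{\rm loc}^2=\min\Bigl\{\sum_a\norm{\bm v_a}_A^2:\
  \bm v=\sum_a\bm v_a,\ \bm v_a\in\V_a\Bigr\}.
\]
By \eqref{eq:energy},
\begin{equation}
  \norm{\bm w}_A^2\lesssim\norm{\bm w}_{\rm loc}^2\lesssim(1+t)\norm{\bm w}^2,\qquad
  \norm{K_{ij}\psi}_{\rm loc}\lesssim\norm\psi .
  \label{eq:local}
\end{equation}
The first inequality follows from the bounded overlap of the patches. For the second,
split \(\bm w\) into its cell values. For the third, split \(\psi\) into monomials. The
curl of a monomial lies in \(\ker D\) and is supported on four cells that share a
vertex. In both splittings each patch receives a bounded number of pieces.

\subsection{Mesh- and parameter-uniform condition-number bound}

For arbitrary coarse spaces \(\V',\V''\), let
\(B_{\rm AS}A=\mathcal P_{\V'}+\mathcal P_{\V''}+\sum_a\mathcal P_{\V_a}\). Equivalently,
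\begin{equation}
  \bm f^\trans B_{\rm AS}\bm f=\sum_{\V}\ \sup_{0\ne\bm v\in\V}
  \frac{(\bm f,\bm v)^2}{\norm{\bm v}_A^2},
  \label{eq:dual}
\end{equation}
where the sum runs over the two coarse spaces and all patch spaces. Put
\(C_0=\lambda_{\min}(B_{\rm AS}A)^{-1}\). The additive Schwarz identity
\cite{xu1992,xuzikatanov2002} gives the second equality in
\begin{equation}
  C_0=\sup_{\bm f\ne\bm0}\frac{\bm f^\trans A^{-1}\bm f}{\bm f^\trans B_{\rm AS}\bm f}
  =\sup_{\bm v\ne\bm0}\ \min_{\bm v'\in\V',\,\bm v''\in\V''}
  \frac{\norm{\bm v'}_A^2+\norm{\bm v''}_A^2+\norm{\bm v-\bm v'-\bm v''}_{\rm loc}^2}
       {\norm{\bm v}_A^2}.
  \label{eq:C0}
\end{equation}
The following comparison is essentially \cite[Lemma~4.11]{fuzhong2026}. We include its
argument to show that the choice of coarse spaces plays no role.

\begin{lemma}[Reduction to the additive operator]
\label{lem:hybrid}
For any \(\V',\V''\), the matrix \(B_{\rm TL}\) is symmetric positive definite and
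\(\kappa(B_{\rm TL}A_h)\simeq C_0\).
\end{lemma}

\begin{proof}
By \eqref{eq:reduced} and the Cauchy--Schwarz inequality,
\(\norm{\mathcal P_{\V_a}\bm v}_A^2\) is at most the part of \(\norm{\bm v}_A^2\)
contributed by the vertices of the cells of \(\omega_a\). Hence
\(0\le\mathcal H_j\le C_{\rm col}I\) and
\(1\le\lambda_{\max}(B_{\rm AS}A)\le2+N_cC_{\rm col}\).

Let \(\bm v^0=\bm v\) and \(\bm v^j=(I-\omega_s\mathcal H_j)\bm v^{j-1}\). Put
\(x_j=\norm{\mathcal H_j^{1/2}\bm v^{j-1}}_A\) and \(y_j=\norm{\mathcal H_j^{1/2}\bm v}_A\).
The damping condition gives
\(\norm{\bm v^{j-1}}_A^2-\norm{\bm v^j}_A^2\simeq x_j^2\). Also
\(\norm{\bm v-\bm v^j}_A\lesssim\sum_{k\le j}x_k\), so that
\(|x_j-y_j|\lesssim\sum_{k<j}x_k\). Induction over the colors gives
\(\sum_jx_j^2\simeq\sum_jy_j^2\). Using
\(\norm{\bm v-E_S\bm v}_A^2\lesssim\sum_jx_j^2\), we obtain
\begin{align*}
  (B_{\rm TL}A_h\bm v,\bm v)_A
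  &=\norm{\bm v}_A^2-\norm{E_S\bm v}_A^2
    +\norm{\mathcal P_{\V'}E_S\bm v}_A^2+\norm{\mathcal P_{\V''}E_S\bm v}_A^2\\
  &\simeq\sum_jy_j^2+\norm{\mathcal P_{\V'}\bm v}_A^2+\norm{\mathcal P_{\V''}\bm v}_A^2
  =(B_{\rm AS}A\bm v,\bm v)_A .
\end{align*}
Symmetry is clear from \eqref{eq:twogrid}.
\end{proof}

\begin{theorem}[Robustness in the mesh size and the Lam\'e ratio]
\label{thm:main}
Consider the clamped problem with constant \(\mu>0\), \(\lambda\ge0\) on a uniform
\(n^d\) grid of \((0,1)^d\), \(d\in\{2,3\}\). Let \(m=H/h\) be a power of two with
\(2\le m\le n\). With the smoother of Section~\ref{sec:smoother} and the coarse spaces
\eqref{eq:coarse},
\[
  \kappa\bigl(B_{\rm TL}(\V_H^+,\V_H^-)A_h\bigr)\le C\,m^2\min\{m^2,\,1+\lambda/\mu\}.
\]
The constant \(C\) depends only on \(d\), \(p_0\), \(N_c\), \(C_{\rm col}\), and \(\omega_s\).
\end{theorem}

\begin{proof}
Split \(\bm v\) by Lemma~\ref{lem:splitting}. By \eqref{eq:energy},
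\(\norm{\bm v^\pm}_A\lesssim\norm{\bm v}_A\). Estimates \eqref{eq:remainder} and
\eqref{eq:local} bound the remainder in two ways:
\begin{align*}
  \norm{\bm r}_{\rm loc}^2&\lesssim(1+t)m^2|\bm v|_1^2,\\
  \norm{\bm r}_{\rm loc}^2&\lesssim(1+t)m^{2(d-1)}\norm{D\bm v}^2+m^4|\bm v|_1^2
  \lesssim m^4\E(\bm v).
\end{align*}
Thus \(C_0\lesssim m^2\min\{m^2,1+t\}\) by \eqref{eq:C0}, and Lemma~\ref{lem:hybrid}
completes the proof.
\end{proof}

For fixed \(H/h\), the number of conjugate gradient steps needed for a given reduction
of the energy error is therefore bounded independently of \(h\) and \(\lambda/\mu\).

\subsection{A multilevel variant}

The coarse Galerkin problems grow as the grid is refined with \(H/h\) fixed. They can
be avoided by inverting the blocks of Theorem~\ref{thm:blocks} directly. Define
\[
  B_{\rm ML}=\mu^{-1}h^{2-d}\;T\,
  \diag_\alpha\bigl((\sigma_\alpha^2I+t\,\delta_\alpha\delta_\alpha^\trans)^{-1}\bigr)\,T^\trans .
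\]

\begin{corollary}[Uniform preconditioning at linear cost]
\label{cor:multilevel}
In the setting of Section~\ref{sec:model}, for every \(n\ge2\) and every
\(\lambda/\mu\ge0\), we have \(\kappa(B_{\rm ML}A_h)\le C\) with \(C\) depending only on
\(d\). The setup and each application of \(B_{\rm ML}\) take \(O(n^d)\) arithmetic
operations.
\end{corollary}

\begin{proof}
We use the fictitious space argument of Nepomnyaschikh \cite{nepomnyaschikh1991}. With
\(\widehat\E(\xi)=\norm{\sigma\xi}^2+t\norm{\delta\cdot\xi}^2\),
\[
  \mu h^{d-2}\bm f^\trans B_{\rm ML}\bm f=\sup_{\xi\ne0}\frac{(\bm f,T\xi)^2}{\widehat\E(\xi)} .
\]
By \eqref{eq:energy} and \eqref{eq:synthesis}, the right side is
\(\lesssim\bm f^\trans A^{-1}\bm f\). Taking \(\xi=R\bm v\) and using
\eqref{eq:analysis} gives the reverse inequality.

Let \(N_\ell\) be the Gram matrix of \(\{P_\ell z^k\}_{0\le k<n_\ell}\). It is positive
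definite and has at most seven nonzero diagonals. Regard \(P_1\) as a sparse map from
\(\PP_{n_{\ell+1}}\) to \(\PP_{n_\ell}\). Then \(N_{\ell+1}=P_1^\trans N_\ell P_1\) and
\[
  (I-Q_{\ell+1})P_\ell=P_\ell\bigl(I-P_1N_{\ell+1}^{-1}P_1^\trans N_\ell\bigr).
\]
With banded Cholesky factors, the bracket on the right costs \(O(n_\ell)\) operations.
A sum \(\sum_\ell P_\ell y_\ell\) is evaluated as \(y_0+P_1(y_1+P_1(y_2+\cdots))\). Since
\(\sum_\ell n_\ell\le2n\), the maps \(T_X,T_\phi,T_\chi\) and their transposes cost
\(O(n)\) operations, and \(|\Lambda|\le4n+2\). Applying them one direction at a time,
and inverting the blocks of size at most \(d\), costs \(O(n^d)\).
\end{proof}

\section{Sharpness and comparison of coarse spaces}
\label{sec:sharp}

Both lower bounds below come from inserting a suitable load in \eqref{eq:C0}. We use
\eqref{eq:dual} for the denominator and
\(\bm f^\trans A^{-1}\bm f\ge\norm{\bm f}^4/\norm{\bm f}_A^2\) for the numerator. Fix a
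nonzero \(\zeta\in C_c^\infty(\frac14,\frac34)\), and put
\(\zeta_\rho(z)=\sum_k\zeta(k/\rho)z^k\). For fixed \(p,q\ge0\), convergence of Riemann
sums gives
\begin{equation}
  \rho^{p-1/2}\norm{G^pM^q\zeta_\rho}\longrightarrow2^q\norm{\zeta^{(p)}}_{L^2}>0
  \qquad(\rho\to\infty).
  \label{eq:bump}
\end{equation}

\subsection{Coarse spaces of comparable dimension}

\begin{theorem}[Optimality of the order]
\label{thm:optimal}
In the setting of Sections~\ref{sec:model} and~\ref{sec:smoother}, let \(\Theta\ge1\)
and \(1\le m\le n\). If \(\dim\V'+\dim\V''\le\Theta(n/m)^d\), then
\[
  \kappa\bigl(B_{\rm TL}(\V',\V'')A_h\bigr)\ge c\,m^2\min\{m^2,\,1+\lambda/\mu\},
\]
where \(c>0\) depends only on \(\Theta\), \(d\), and the smoother parameters. In
particular, by \eqref{eq:dimension}, the bound in Theorem~\ref{thm:main} has the exact
order.
\end{theorem}

\begin{proof}
Let \(\rho=\lfloor m/(2\Theta+2)\rfloor\). Since \(\kappa\ge1\), we may assume that
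\(\rho\) exceeds a fixed constant. By \eqref{eq:bump}, the field
\(\bm f_0=K_{12}\prod_j\zeta_\rho(z_j)\) satisfies
\(|\bm f_0|_1\lesssim\rho^{-1}\norm{\bm f_0}\). This field and its first differences are
supported in a cube of \(\rho^d\) cells. The grid contains
\(\lfloor n/\rho\rfloor^d>\Theta(n/m)^d\) disjoint cubes of that size. Some nonzero
combination \(\bm f\) of the corresponding translates of \(\bm f_0\) is therefore
Euclidean-orthogonal to \(\V'+\V''\). It satisfies \(D\bm f=0\) and
\(|\bm f|_1\lesssim\rho^{-1}\norm{\bm f}\). Hence
\(\bm f^\trans A^{-1}\bm f\gtrsim\rho^2\norm{\bm f}^2\).

Only the patches contribute to \eqref{eq:dual}. Let \(\bm v\in\V_a\), and translate the
patch to the origin. The sum of the cell values of \(\bm v\) is \(\bm v(\bm1)\), where
\(\bm1=(1,\dots,1)\). Differentiating the polynomial \(D\bm v\) gives
\(\partial_{z_i}(D\bm v)(\bm1)=-2^{d-1}v_i(\bm1)\). Since the patch has bounded size,
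\[
  |\bm v(\bm1)|\lesssim\norm{D\bm v}\lesssim(1+t)^{-1/2}\norm{\bm v}_A,\qquad
  \norm{\bm v}\lesssim|\bm v|_1\lesssim\norm{\bm v}_A .
\]
Let \(\bar{\bm f}\) be the mean of \(\bm f\) on \(\omega_a\), and write
\((\bm f,\bm v)=(\bm f-\bar{\bm f},\bm v)+\bar{\bm f}\cdot\bm v(\bm1)\). Apply the
Poincar\'e inequality on \(\omega_a\) to the first term and sum over the patches:
\[
  \bm f^\trans B_{\rm AS}\bm f\lesssim|\bm f|_1^2+(1+t)^{-1}\norm{\bm f}^2
  \lesssim\bigl(\rho^{-2}+(1+t)^{-1}\bigr)\norm{\bm f}^2 .
\]
Thus \(C_0\gtrsim\rho^2\min\{\rho^2,1+t\}\), and Lemma~\ref{lem:hybrid} applies.
\end{proof}

\subsection{The kernel-aware coarse spaces}

We recall the spaces of \cite{fuzhong2026}. Let \(m=H/h\ge2\) be an integer that
divides \(n\). Interpolate vectors given at the coarse cell centers by the tensor
product of piecewise linear interpolation, with constant extension in the boundary
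half-strips. Sampling at the fine cell centers defines a map \(P_U\) with range
\(\V_H^U\). The second space \(\V_H^{\Z}\) is a subspace of \(\ker D\), and for \(d=3\)
we need nothing more about it. For \(d=2\), regard the coefficient \(\psi_k\) of
\(\psi\in X\otimes X\) as a value at the interior vertex \(k+(1,1)\). Then
\(\V_H^{\Z}\) consists of the fields \(K_{12}\psi\) for which \(\psi\) samples a
continuous, coarse-grid piecewise bilinear function vanishing on \(\partial\Omega\).

In this subsection, constants may also depend on \(m\). Let \(\Gamma=\prod_jG_j^3\), and
let \(\norm\cdot_\circ\) be the Euclidean norm of the coefficients with index in
\([n/8,7n/8]^d\). The next lemma shows that oscillatory fields in \(\V_H^U\) cannot be
almost volume preserving.

\begin{lemma}[Mixed differences of multilinear fields]
\label{lem:multilinear}
For \(n\) large in terms of \(m\), every \(\bm v\in\V_H^U\) satisfies
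\(\norm{\Gamma v_i}_\circ\lesssim\norm{D\bm v}\) for \(i=1,\dots,d\).
\end{lemma}

\begin{proof}
Let \(m\ge3\), take \(h\) as the unit of length, and let \(\tilde{\bm v}\) be the
interpolant that \(\bm v\) samples. On a closed box spanned by \(2^d\) neighboring
coarse centers, \(\tilde{\bm v}\) is multilinear. The box contains a block of \(3^d\)
fine centers. Consider a coefficient of \((\prod_{j\ne i}G_j)D\bm v\) whose stencil
lies in this block. For \(k\ne i\), the contribution of \(v_k\) contains the factor
\(G_k^2\) and vanishes. The coefficient therefore equals the constant
\(2^{d-1}\partial_1\cdots\partial_d\tilde v_i\). In the boundary half-strips this mixed
derivative is zero. Summation over the boxes gives
\(\norm{\partial_1\cdots\partial_d\tilde v_i}_{L^2}\lesssim\norm{D\bm v}\). At an
interior vertex, \(G_1\cdots G_dv_i\) is the integral of the mixed derivative over the
unit cube centered at that vertex. Applying \(\prod_jG_j^2\) gives the claim.

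Now let \(m=2\). Away from the boundary, the interpolation stencil is
\(\frac14(1,3,3,1)\). Up to a common shift, \(v_k\) therefore agrees there with
\(\prod_j(1+z_j)^3\,y_k\), where \(y_k\) is a polynomial in \(z_1^2,\dots,z_d^2\). For
fields of this form,
\[
  \prod_jG_j^2\,D\bm v=\prod_j(1-z_j^2)^2\sum_k(1-z_k^2)\prod_{j\ne k}(1+z_j)^2\,y_k .
\]
Keep the monomials that are odd in every \(z_j\) with \(j\ne i\). The \(k\)th summand is
even in \(z_k\), so only \(k=i\) contributes, and we obtain
\[
  (1-z_i^2)^3\prod_{j\ne i}2z_j(1-z_j^2)^2\;y_i .
\]
Multiplication by \(\prod_{j\ne i}(1-z_j^2)/(2z_j)\) turns this into \(\Gamma v_i\). All
these operations are bounded and local, which proves the claim.
\end{proof}

\begin{theorem}[Exact order for the kernel-aware method]
\label{thm:old}
In the setting of Sections~\ref{sec:model} and~\ref{sec:smoother}, let the integer
\(m=H/h\ge2\) divide \(n\). Then
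\[
  \kappa\bigl(B_{\rm TL}(\V_H^U,\V_H^{\Z})A_h\bigr)\simeq
  1+\min\{\lambda/\mu,\,h^{-2(d-1)}\},
\]
with constants depending only on \(m\), \(d\), and the smoother parameters. The lower
bound remains true if \(\V_H^{\Z}\) is replaced by any subspace of \(\ker D\), including
\(\ker D\) itself.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hybrid}, it suffices to estimate \(C_0\).

\emph{Upper bound.} If \(\bm v'\) lies in one of the coarse spaces, then
\(\norm{\bm v'}_A\lesssim\norm{\bm v}_A+\norm{\bm v-\bm v'}_{\rm loc}\) by
\eqref{eq:local}. We therefore only need to bound \(\norm{\bm v-\bm v'}_{\rm loc}\).
Let \(\Pi_H\) take averages over coarse cells. The operator \(P_U\Pi_H\) is local and
reproduces constants, so \(\norm{\bm v-P_U\Pi_H\bm v}\lesssim|\bm v|_1\); see the proof
of \cite[Lemma~4.9]{fuzhong2026}. By \eqref{eq:local}, \(C_0\lesssim1+t\).

Next apply Lemma~\ref{lem:splitting} with \(L=\ell_*+2\). The parameter \(2^L\) of that
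lemma is then at most \(3n\), and \(\bm v=\bm w+\sum K_{ij}\psi_{ij}\). For \(d=3\),
estimates \eqref{eq:remainder} and \eqref{eq:local} give
\(\norm{\bm v}_{\rm loc}^2\lesssim n^4\E(\bm v)\), so \(C_0\lesssim n^4\). For \(d=2\), we
have \(\bm v=\bm w+K_{12}\psi\) with \(\psi=\psi_{12}-\psi_{21}\), and
\[
  \norm{\bm w}\lesssim n\norm{D\bm v},\qquad
  \norm{G_1^2\psi}+\norm{G_2^2\psi}\lesssim n|\bm v|_1 .
\]
Let \(I_H\psi\) be the bilinear interpolant of \(\psi\) at the coarse vertices, so that
\(K_{12}I_H\psi\in\V_H^{\Z}\). A function on the \((m+1)^2\) fine vertices of a coarse
cell is bilinear if its pure second differences vanish. Equivalence of norms in finite
dimensions thus gives \(\norm{\psi-I_H\psi}\lesssim n|\bm v|_1\). By \eqref{eq:local},
\(\norm{\bm v-K_{12}I_H\psi}_{\rm loc}^2\lesssim n^2\E(\bm v)\), so \(C_0\lesssim n^2\).

\emph{Lower bound.} Since \(\kappa\ge1\), we may assume that \(t\ge1\) and that \(n\) is
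large. Put \(\varepsilon=n^{1-d}\). Let \(y\) be the multiple of
\(\prod_j\zeta_n(-z_j)\) with \(\norm y=1\), and define \(\bm f\in\bm U_h\) by
\(f_i=\Gamma^*\Delta_i^*y\). By \eqref{eq:bump}, each factor \(M_j\) applied to \(y\)
contributes the order \(n^{-1}\), and each factor \(G_j\) the order one. Hence
\[
  \norm{\Delta_i^*y}\simeq\norm{\bm f}\simeq\varepsilon,\qquad
  \norm{D\bm f}\lesssim\varepsilon^2,\qquad
  \bm f^\trans A^{-1}\bm f\gtrsim\frac{\varepsilon^2}{1+t\varepsilon^2}.
\]
For every \(\bm v\in\bm U_h\),
\[
  (\bm f,\bm v)=(\Gamma^*y,D\bm v)=\sum_i(\Delta_i^*y,\Gamma v_i).
\]
The first form shows that a subspace of \(\ker D\) contributes nothing to
\eqref{eq:dual}. The support of \(\Delta_i^*y\) lies in \([n/8,7n/8]^d\). The second
form and Lemma~\ref{lem:multilinear} therefore give
\(|(\bm f,\bm v)|\lesssim\varepsilon\norm{D\bm v}\) on \(\V_H^U\).

Finally, let \(\bm v\in\V_a\). The operator \(D\) commutes with translations, and there
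are finitely many patch shapes. So there is \(\hat{\bm v}\in\V_a\) with
\(D\hat{\bm v}=D\bm v\) and \(\norm{\hat{\bm v}}\lesssim\norm{D\bm v}\). Then
\[
  |(\bm f,\bm v)|=|(\bm f,\hat{\bm v})|\lesssim\norm{\bm f|_{\omega_a}}\,\norm{D\bm v}.
\]
Since \(t\norm{D\bm v}^2\lesssim\norm{\bm v}_A^2\), summation in \eqref{eq:dual} gives
\(\bm f^\trans B_{\rm AS}\bm f\lesssim\varepsilon^2/t\). Hence
\[
  C_0\gtrsim\frac t{1+t\varepsilon^2}\ge\tfrac12\min\{t,n^{2(d-1)}\}.
  \qedhere
\]
\end{proof}

Theorem~\ref{thm:old} agrees with the fixed-grid bound of \cite{fuzhong2026}. It also
does not contradict the moderate iteration counts reported there. Those counts measure
residual reduction for particular manufactured solutions, whereas the condition number
is a worst-case quantity and the load used above oscillates on the grid scale.

\section{Concluding remarks}

For the cell-centered multipoint stress system, a decomposition of the volumetric
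kernel gives robustness in the Lam\'e ratio on each grid. Uniformity under refinement
also requires a treatment of the oscillatory modes that are only nearly volume
preserving. An alternating spline space supplies it, and the resulting two-grid method
has the best order possible for its smoother and coarse dimension.

The proofs use a uniform grid on a square or cube, constant coefficients, and a clamped
boundary. They do not give bounds independent of a coefficient jump, such as the one
tested numerically in \cite{fuzhong2026}. We have not implemented the new
preconditioners, and the constants in their bounds have not been optimized.

\end{document}
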